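# The Exact Error Exponent of the Dot Product under Subgaussian Random Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kabán (KDD 2015) bounded by $\exp(-k\epsilon^2/8)$ the probability that a subgaussian projection to $k$ dimensions moves the dot product of two unit vectors by $\epsilon\in(0,1)$ in a given direction. A recent sharp Hanson–Wright inequality gives a better exponent, which depends on the angle between the vectors. We determine the best possible exponent for every angle, both tails and all $\epsilon\in(0,1)$. It is strictly larger than both earlier ones. For $\epsilon$ bounded away from 1, we determine the worst-case probability itself up to a constant factor.

The worst case is in general not Gaussian. It is Gaussian along one bisector of the two vectors and follows Achlioptas' three-point law along the other. As a consequence, a dot product at angle $\theta$ changes sign with probability at most $\exp(-k\cos^2(\theta)/3)$, and the constant $1/2$ known for Gaussian matrices cannot be reached.

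**Keywords:** Random projection; Dot product; Subgaussian quadratic forms; Large deviations

## 1. INTRODUCTION

Linear classifiers, regression methods and similarity search access their data through dot products. When the data are compressed by a random projection (RP), the number of dimensions that must be kept is governed by the probability of distorting a dot product. This probability decays exponentially with the target dimension, so the number of dimensions required is inversely proportional to the exponent.

For Gaussian matrices, rotation invariance reduces the question to an explicit two-dimensional distribution. Its variance [10], tails [13] and probability of a sign change [5] are well understood. Implementations often use cheaper entries, such as the random signs and sparse three-point variables of Achlioptas [1]. The distortion then depends on the individual coordinates of the vectors, and one wants a guarantee that covers all vectors and all subgaussian entries.

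The early guarantees came from the Johnson–Lindenstrauss lemma and a union bound [2]. Kabán [9] removed the union bound and stated the exponent $\epsilon^2/8$. For norms, Garivier and Pilliat [6] obtained $(\epsilon^2-\epsilon^3)/4$, and observed that Gaussian comparison of Laplace transforms fails for the lower tail. The strongest general result we know is Skórski's Hanson–Wright inequality [12]. It gives the correct leading term as $\epsilon\to0$, but it does not give the correct exponent at any fixed $\epsilon$.

In this paper we find the correct exponent and the order of the factor in front of the exponential. The difficulty is that a projected dot product is a difference of two squares, which are dependent when the entries are not Gaussian. We show that this dependence cannot make the Laplace transform larger than the product of the two separate worst cases.

### 1.1 Background and motivation

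**Definition.** A random variable $\xi$ is *standard subgaussian* if $\mathrm E\xi^2=1$ and $\mathrm Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. Symmetry is not assumed.

Examples are a standard Gaussian $G$, a random sign, and Achlioptas' variable $T$, which equals $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each [1, 6].

Throughout, $R$ is a $k\times d$ matrix such that the $R_{ij}/\sigma$ are i.i.d. standard subgaussian. For nonzero $x,y\in\mathbb R^d$ at angle $\theta$, write

$$\rho=\cos\theta,\qquad D=\frac{(Rx)^TRy}{k\sigma^2\|x\|\|y\|}-\rho .$$

**Theorem 1.1** (Kabán [9, Theorem 2.1]). *For $\epsilon\in(0,1)$, each of $\Pr\{D>\epsilon\}$ and $\Pr\{D<-\epsilon\}$ is less than $\exp(-k\epsilon^2/8)$.*

The requirement that the variance equal the subgaussian parameter $\sigma^2$ is implicit in [9]. Without it, the lower tail bound fails for $x=y$ and small $\epsilon$, by the law of large numbers.

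**Theorem 1.2** (Skórski [12]). *If $\xi$ has independent standard subgaussian coordinates and $A$ is symmetric with $\|A\|_{\rm op}<1/2$, then*

$$\log \mathrm Ee^{\xi^TA\xi-\operatorname{tr}A}\le \frac{\|A\|_F^2}{1-2\|A\|_{\rm op}}.$$

Applied to multiples of $xy^T+yx^T$, this bounds each tail of $D$ by $e^{-kJ_\rho(\epsilon)}$, where

$$J_\rho(\epsilon)=\frac{1+\rho^2}{(1+|\rho|)^2}\,h\!\left(\frac{(1+|\rho|)\epsilon}{1+\rho^2}\right),\qquad h(z)=1+z-\sqrt{1+2z}.$$

## 2. OPTIMAL BOUNDS ON THE DOT PRODUCT OF PROJECTED POINTS

Let $G$ and $T$ be independent. Put

$$\Psi(b)=\mathrm Ee^{-bT^2}=\frac{2+e^{-3b}}3,\qquad Z_\rho=\frac{1+\rho}2G^2-\frac{1-\rho}2T^2 .$$

For $t\ge0$ with $(1+\rho)t<1$, define

$$\Lambda_\rho(t)=\log \mathrm Ee^{tZ_\rho}=-\tfrac12\log\big(1-(1+\rho)t\big)+\log\Psi\big(\tfrac{1-\rho}2t\big),$$

and, taking the supremum over these $t$,

$$I_\rho(\epsilon)=\sup_t\{t(\rho+\epsilon)-\Lambda_\rho(t)\}.$$

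**Theorem 2.1** (Dot product under RP). *For all $k$, all nonzero $x,y$ and all $\epsilon\in(0,1]$,*

$$\Pr\{D\ge\epsilon\}\le e^{-kI_\rho(\epsilon)},\qquad \Pr\{D\le-\epsilon\}\le e^{-kI_{-\rho}(\epsilon)} .$$

*The first bound holds for every $\epsilon>0$ if $\rho\ge0$, and the second does if $\rho\le0$.*

Let $\mathcal P_k(\rho,\epsilon)$ be the supremum of $\Pr\{D\ge\epsilon\}$ over all $d$, all standard subgaussian entry laws, and all $x,y$ with cosine $\rho$.

**Theorem 2.2** (The worst-case probability). *For each $\epsilon_0<1$ there is a constant $C$ such that, for all $k\ge1$, $\rho\in[-1,1]$ and $\epsilon\in(0,\epsilon_0]$,*

$$\frac1C\,\frac{e^{-kI_\rho(\epsilon)}}{1+\epsilon\sqrt k}\le\mathcal P_k(\rho,\epsilon)\le C\,\frac{e^{-kI_\rho(\epsilon)}}{1+\epsilon\sqrt k}.$$

*The lower bound already holds for Achlioptas' three-point entries and the event $\{D>\epsilon\}$.*

Both theorems rest on the following inequality.

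**Proposition 2.3.** *Let $\xi$ have independent standard subgaussian coordinates, let $u,v$ be orthonormal, and put $U=u^T\xi$, $V=v^T\xi$. Let $0\le a<1/2$ and $b\ge0$, with $a\le0.303$ or $b\le1/2$. Then*

$$\mathrm Ee^{aU^2-bV^2}\le\frac{\Psi(b)}{\sqrt{1-2a}}=\mathrm Ee^{aG^2-bT^2}.\tag{1}$$

The case $b=0$ is the usual Gaussian comparison [8]. The case $a=0$ follows from the classical two-point bound of Bennett and Hoeffding [4, 7]. These two cases correspond to parallel vectors, and the joint inequality is what we add.

The proof is an induction on the dimension. If the quadratic form has a nonnegative diagonal entry, that coordinate can be replaced by a Gaussian, as in [12], and we then integrate it out. If all diagonal entries are negative, we decrease $b$ until one of them vanishes, and control the derivative along the way.

### 2.1 Removing a coordinate

Let $\mathcal A$ be the class of symmetric matrices with at most one positive eigenvalue $a<1/2$ and at most one negative eigenvalue $-b$, counted with multiplicity. Thus $A=auu^T-bvv^T$. When an eigenvalue is absent, we set its coefficient and its vector to zero. Define

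$$F(A)=\sqrt{(1-2a)(1+2b)}\;\mathrm Ee^{\xi^TA\xi},\qquad \tau(A)=\sum_i\max(-A_{ii},0).$$

The empty matrix has $F=1$ and $a=b=\tau=0$.

**Lemma 2.4.** *If $A\in\mathcal A$ has a nonnegative diagonal entry, there is $A'\in\mathcal A$ on the other coordinates with $F(A)\le F(A')$, whose parameters satisfy $a'\le a$, $b'\le b$ and $\tau'\le\tau$.*

*Proof.* Let the entry be $\alpha\in[0,1/2)$, let $w$ be the rest of its column, and let $A_-$ be the remaining block. For any real $\lambda$,

$$\mathrm Ee^{\alpha\xi_i^2+\lambda\xi_i}=\mathrm Ee^{(\sqrt{2\alpha}G+\lambda)\xi_i}\le \mathrm Ee^{(\sqrt{2\alpha}G+\lambda)^2/2}=\frac{e^{\lambda^2/(2-4\alpha)}}{\sqrt{1-2\alpha}} .$$

Apply this conditionally on the other coordinates, and put $A'=A_-+2ww^T/(1-2\alpha)$. Then $I-2A'$ is a Schur complement of $I-2A$. Hence $\det(I-2A)=(1-2\alpha)\det(I-2A')$, and $(I-2A')^{-1}$ is a principal submatrix of $(I-2A)^{-1}$.

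Eigenvalue interlacing gives $A'\in\mathcal A$, $a'\le a$ and $b'\le b$. The determinant identity gives $F(A)\le F(A')$. No remaining diagonal entry has decreased, so $\tau'\le\tau$. □

### 2.2 Forms with nonpositive diagonal

**Lemma 2.5.** *The moments $m_j$ of a standard subgaussian variable $\xi$ satisfy $m_1=m_3=0$, $m_4=1+2s$ for some $s\in[0,1]$, and $m_6-m_4^2\le10s+9/2$.*

*Proof.* Comparing Taylor expansions at zero gives $m_1=m_3=0$ and $m_4\le3$. Also $m_4\ge m_2^2=1$.

The function $f(z)=(z^2-1)^2(z^2-7)$ is nonpositive for $|z|\le\sqrt7$ and log-concave for $z>\sqrt7$. The tangent to $\log f$ at $\sqrt{11}$ gives $f(z)\le400\exp(0.9\sqrt{11}\,|z|-9.9)$. Therefore

$$m_6-9m_4+8=\mathrm Ef(\xi)\le800e^{4.455-9.9}<3.5 .$$

Since $m_4^2\ge4m_4-4$, we get $m_6-m_4^2-10s\le m_6-9m_4+9<4.5$. □

**Lemma 2.6.** *Suppose $b>0$ and $auu^T-bvv^T\in\mathcal A$ has nonpositive diagonal. Then*

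$$\mathrm E\,V^2e^{aU^2-bV^2}\ge e^{a-3b}.\tag{2}$$

*If also $a\le0.303$ and $b\ge1.9a$, then*

$$\mathrm E\,V^2e^{aU^2-bV^2}\ge\frac{e^{-3b}}{\sqrt{1-2a}}.\tag{3}$$

*Proof.* Write $\mathrm E\xi_i^4=1+2s_i$ and

$$c=a/b,\qquad q_i=v_i^2,\qquad w_i=cu_i^2,\qquad z_i=q_i-w_i .$$

The diagonal condition says that $z_i\ge0$. We have $\sum w_i=c$ and $\sum z_i=1-c$. Since $u_i^2+v_i^2\le1$, also $w_i\le c(1-q_i)$.

Let $Y=a(U^2-1)-b(V^2-3)$. Expanding fourth moments gives

$$\Delta:=\mathrm EV^2Y=2b\sum_i(1-s_i)q_iz_i\ge0 .$$

Jensen's inequality for the probability density $V^2$ yields $\mathrm EV^2e^Y\ge1$, which is (2).

For (3) we may assume $a>0$. The function $e^{-a}(1-2a)^{-1/2}$ has nonnegative Taylor coefficients and no linear term, and is below $1.177$ at $a=0.303$. It is therefore at most $1+1.93a^2$ on $[0,0.303]$, and it suffices to prove

$$\mathrm EV^2e^Y\ge1+1.95a^2.\tag{4}$$

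*Step 1: the gap in Jensen's inequality.* Let $\chi(r)$ equal $2-r$ for $r\le0$, $2-r/2$ on $[0,2]$, and $1$ for $r\ge2$. Then $e^r-1-r\ge r^2/\chi(r)$. For $r\le0$ this is equivalent to $\tanh(r/2)\ge r/2$. For $r\ge0$ it follows from $e^r-1-r\ge r^2(\frac12+\frac r6+\frac{r^2}{24})$.

The function $\chi$ is nonincreasing and 1-Lipschitz, and $Y\ge4.7a-bV^2$. Hence $\chi(Y)\le2-2.35a+bV^2$. Completing a square shows that, for any polynomial $P$ in $\xi$ and any $\gamma>0$,

$$\mathrm EV^2e^Y\ge1+\Delta-2\gamma\,\mathrm EPVY-\gamma^2\,\mathrm EP^2(2-2.35a+bV^2).\tag{5}$$

*Step 2: a test polynomial.* Put $X_i=v_i\xi_i$ and $\zeta_i=\xi_i^2-1$, and choose

$$P=6\sum_{i<j<l}X_iX_jX_l+3\sum_{i\ne j}q_i\zeta_iX_j .$$

Its terms are orthogonal to one another and to all functions of a single coordinate. Moreover $V^3-P$ is a sum of such functions. Writing $e_j$ for the elementary symmetric polynomials of $(q_i)$, we obtain $\mathrm EPV=0$ and

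$$\begin{aligned}S:=\mathrm EP^2=\mathrm EPV^3&=36e_3+18\sum s_iq_i^2(1-q_i)\\&=6-6\sum q_i^3-18\sum(1-s_i)q_i^2(1-q_i).\end{aligned}$$

In $VU^2$, the coefficient of $\xi_i\xi_j\xi_l$ is $2(v_iu_ju_l+u_iv_ju_l+u_iu_jv_l)$, and that of $\xi_i^2\xi_j$ is $u_i^2v_j+2u_iv_iu_j$. Using $\sum u_iv_i=0$, the two parts of $P$ contribute $6\sum u_i^2q_i(2q_i-1)$ and $6\sum s_iu_i^2q_i(1-3q_i)$ to $\mathrm EPVU^2$. Thus

$$-\mathrm EPVY=bS+N,\qquad N=6b\sum q_iw_i\big[s_iq_i+(1-s_i)(1-2q_i)\big].\tag{6}$$

Next let $\eta_i=\xi_i^3-(1+2s_i)\xi_i$ and $\pi_{ij}=1-(1-s_i)q_i-(1-s_j)q_j\in[0,1]$. With distinct indices in every term,

$$\begin{aligned}PV={}&24\sum_{i<j<l<m}X_iX_jX_lX_m+12\sum_{i,\;j<l}q_i\zeta_iX_jX_l+6\sum_{i<j}q_iq_j\zeta_i\zeta_j\\&+6\sum_{i<j}\pi_{ij}X_iX_j+3\sum_iq_i(1-q_i)\zeta_i+3\sum_{i\ne j}v_i^3\eta_iX_j .\end{aligned}$$

These terms are orthogonal, because $\zeta_i$ and $\eta_i$ are centred and orthogonal to $\xi_i$. Let $e_2^{(i)}$ denote $e_2$ with $q_i$ omitted. Then

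$$\begin{aligned}\mathrm EP^2V^2={}&576e_4+288\sum s_iq_i^2e_2^{(i)}+144\sum_{i<j}s_is_jq_i^2q_j^2\\&+36\sum_{i<j}q_iq_j\pi_{ij}^2+18\sum s_iq_i^2(1-q_i)^2+9\sum q_i^3(1-q_i)\mathrm E\eta_i^2 .\end{aligned}$$

We have $e_3=4e_4+\sum q_i^2e_2^{(i)}$ and $2e_2^{(i)}+\sum_{j\ne i}q_j^2=(1-q_i)^2$. So the first line is at most $144e_3+72\sum s_iq_i^2(1-q_i)^2$. Since $\pi_{ij}^2\le\pi_{ij}$, the fourth term is at most $108e_3+36\sum s_iq_i^2(1-q_i)$. Put $\Xi=\sum q_i^3(1-q_i)$. Adding up, and applying Lemma 2.5 to $\mathrm E\eta_i^2=m_6-m_4^2$, gives

$$\mathrm EP^2V^2\le7S+9\sum q_i^3(1-q_i)(\mathrm E\eta_i^2-10s_i)\le7S+\tfrac{81}2\Xi.\tag{7}$$

Take $\gamma=a/2.8$. Then $\gamma\le1/9$, and

$$\frac{\gamma(2-2.35a+7b)}b\le\frac1{2.8}\Big(\frac{2-2.35a}{1.9}+7a\Big)\le1 .$$

Substituting (6) and (7) into (5) now gives

$$\begin{aligned}\mathrm EV^2e^Y-1&\ge\gamma\big(9\Delta+bS+2N-\tfrac92b\,\Xi\big)\\&=6\gamma b\Big(1-\sum_i\big[s_iL(q_i,w_i)+(1-s_i)M(q_i,w_i)\big]\Big),\end{aligned}\tag{8}$$

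where, with $\ell(q)=q^3(7-3q)/4$,

$$L(q,w)=\ell(q)-2q^2w,\qquad M(q,w)=w(q+4q^2)-q^3(5+3q)/4 .$$

*Step 3: a bound for each coordinate.* The function $\ell$ is convex on $[0,1]$ and $\ell(0)=0$. Since $c\le10/19$, we have $\kappa:=\ell(1-c)/(1-c)>0.3$. Dropping the index $i$, we claim that

$$\max(L,M)\le\kappa z+0.7w .\tag{9}$$

Convexity gives $L\le\ell(z)+w(\ell'(q)-2q^2)$. Here $\ell(z)\le\kappa z$ because $z\le1-c$. The function $\ell'(q)-2q^2=\frac{13}4q^2-3q^3$ is largest at $q=13/18$, where it is below $0.57$. This proves the claim for $L$.

For $M$, write

$$0.3z+0.7w-M=0.3q+1.25q^3+0.75q^4-w(4q^2+q-0.4).$$

This is nonnegative if the last bracket is nonpositive. Otherwise, $w\le0.53(1-q)$ bounds it below by

$$0.75q^4+3.37q^3-1.59q^2-0.442q+0.212 .$$

With $r=q-0.4$, this polynomial equals

$$(0.75q^2+3.97q+1.466)r^2+0.0956r+0.01568\ \ge\ r^2+0.0956r+0.01568>0 .$$

So (9) holds. Summing it over $i$, the last bracket in (8) is at least

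$$1-\ell(1-c)-0.7c=c\,(1.55-0.75c-1.25c^2+0.75c^3)\ge0.91c,$$

because the cubic factor decreases on $[0,1]$ and exceeds $0.91$ at $10/19$. Finally $6\gamma b\cdot0.91c=1.95a^2$, which proves (4). □

### 2.3 A comparison function

When $b<1.9a$ we use only (2), which is weaker than (3). The following function records the resulting loss. For $0\le a<1/2$ and $b\ge a$, let

$$B(a,b)=\frac1{\sqrt{1+2a}}-e^a\sqrt{1-2a}\int_a^be^{-3r}\,dr,\qquad W(a,\tau)=\sqrt{1+2a+2\tau}\;B(a,a+\tau).$$

**Lemma 2.7.**

1. *$W$ is nondecreasing in each variable on $[0,1/2)\times[0,1/3]$.*
2. *$B(a,b)\le\Psi(b)$ whenever $a\le b\le1.9a$ and either $a\le0.303$ or $b\le1/2$.*

*Proof.* Put $\tau=b-a$, $\mu=e^{-2a}\sqrt{1-2a}$ and $g(\tau)=(1-e^{-3\tau})/3$, so that $B=(1+2a)^{-1/2}-\mu g(\tau)$. From $1+2a\le e^{2a}\le\sqrt{(1+2a)/(1-2a)}$ we get

$$1-4a^2\le\mu(1+2a)^{3/2}\le1.\tag{10}$$

*Part 1.* The derivative $\partial_\tau W$ has the sign of

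$$(1+2a)^{-1/2}-\mu\big[g(\tau)+(1+2a+2\tau)e^{-3\tau}\big].$$

The bracket is nonincreasing in $\tau$, hence at most $1+2a$. By (10), $\partial_\tau W\ge0$.

The derivative $\partial_aW$ has the sign of

$$\mu(1+2a)^{3/2}g(\tau)\,\frac{1-a+b(3-4a)}{1-2a}-\tau .$$

We have $(1+2a)(1-a)\ge1$ and $(1+2a)(3-4a)\ge2$. By (10), the expression is therefore at least $(1+2\tau)g(\tau)-\tau$. This is nonnegative for $\tau\le1/3$, since

$$(1-\tau)e^{3\tau}\ge(1-\tau)\big(1+3\tau+\tfrac92\tau^2\big)\ge1+2\tau .$$

*Part 2.* First let $a\le0.303$. With $H(a)=e^{3a}\big(\Psi(a)-(1+2a)^{-1/2}\big)$,

$$e^{3a}\big(\Psi(b)-B(a,b)\big)\ge H(a)-\big(1-e^a\sqrt{1-2a}\big)\,g(0.9a).\tag{11}$$

We have $H(0)=0$ and

$$(1+2a)H'-(2+6a)H=\tfrac23(e^{3a}-1-3a)\ge3a^2+3a^3+\tfrac94a^4 .$$

The same differential operator sends $a^3-\frac14a^4+\frac54a^5$ to $3a^2+3a^3-\frac54a^4+\frac{23}2a^5-\frac{15}2a^6$. This is no larger when $a\le7/23$, and $0.303<7/23$. Hence $H(a)\ge a^3(1-\frac14a+\frac54a^2)$.

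The subtracted term in (11), divided by $a^3$, equals

$$\int_0^1\frac{2re^{ra}}{\sqrt{1-2ra}}\,dr\;\cdot\;0.9\int_0^1e^{-2.7ra}\,dr .$$

Both integrals are log-convex in $a$, so the product is convex. Its values at $0$ and $0.303$ are $0.9$ and $1.005\ldots$, so it is at most $0.9+0.4a$ in between. Thus (11) is at least $a^3(0.1-0.65a+1.25a^2)$, which is nonnegative because the quadratic has negative discriminant.

Now let $0.3\le a\le b\le1/2$. Using $g(\tau)\le\frac12-a$, at fixed $b$ we have

$$(1+2a)^{3/2}\,\partial_aB(a,b)\le-1+\big[e^{-2a}(1+2a)\big]\big[(1+a)\sqrt{1-4a^2}\big].$$

Both brackets decrease for $a\ge0.3$, and their product at $0.3$ is below $0.92$. Therefore $B(a,b)\le B(0.3,b)\le\Psi(b)$. □

### 2.4 Proofs of the main results

*Proof of Proposition 2.3.* We run two inductions on the size of $A\in\mathcal A$, each starting from the empty matrix.

Both use the following path when all diagonal entries of $A$ are negative. In that case every $v_i\ne0$, and $b_0:=\max_i au_i^2/v_i^2<b$. For $r\in[b_0,b]$ the matrix $A_r=auu^T-rvv^T$ has nonpositive diagonal, so $\tau(A_r)=r-a$. The matrix $A_{b_0}$ has a zero diagonal entry. Put $\Theta(r)=F(A_r)/\sqrt{1+2r}$, so that

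$$\Theta'(r)=-\sqrt{1-2a}\;\mathrm EV^2e^{aU^2-rV^2}.$$

*First claim: $F(A)\le W(a,\tau(A))$ whenever $\tau(A)\le1/3$.*

If $A$ has a nonnegative diagonal entry, use Lemma 2.4, the induction hypothesis and Lemma 2.7(1). Otherwise, that case applies to $A_{b_0}$ and gives $\Theta(b_0)\le B(a,b_0)$. By (2), $\Theta'(r)\le\partial_rB(a,r)$ on $(b_0,b)$. Hence $\Theta(b)\le B(a,b)$, as claimed.

*Second claim: $F(A)\le\sqrt{1+2b}\,\Psi(b)$ whenever $a\le0.303$ or $b\le1/2$.* This is (1).

The right side is strictly increasing in $b$, since its derivative has the sign of $e^{3b}-1-3b$. The hypothesis on $(a,b)$ is preserved when either decreases. So Lemma 2.4 and the induction hypothesis settle the case of a nonnegative diagonal entry.

Suppose the diagonal is negative and $b\le1.9a$. Then $\tau(A)=b-a<1/3$. The first claim and Lemma 2.7(2) give $\Theta(b)\le B(a,b)\le\Psi(b)$.

Suppose the diagonal is negative and $b>1.9a$. Then necessarily $a\le0.303$. At $b_1=\max(b_0,1.9a)$, one of the two preceding cases gives $\Theta(b_1)\le\Psi(b_1)$. By (3), $\Theta'(r)\le-e^{-3r}=\Psi'(r)$ on $(b_1,b)$. Hence $\Theta(b)\le\Psi(b)$. □

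*Proof of Theorem 2.1.* Replacing $y$ by $-y$ exchanges the two statements, so we prove the first. Normalise $x,y$ and choose orthonormal $u,v$ (adding a coordinate if $d=1$) with

$$x=\sqrt{\tfrac{1+\rho}2}\,u+\sqrt{\tfrac{1-\rho}2}\,v,\qquad y=\sqrt{\tfrac{1+\rho}2}\,u-\sqrt{\tfrac{1-\rho}2}\,v.\tag{12}$$

Then $D+\rho$ is the average of $k$ independent copies of $Z=\frac{1+\rho}2U^2-\frac{1-\rho}2V^2$. Set $a=t(1+\rho)/2$ and $b=t(1-\rho)/2$. Whenever Proposition 2.3 applies, Markov's inequality gives

$$\Pr\{D\ge\epsilon\}\le\exp\big(-k[t(\rho+\epsilon)-\Lambda_\rho(t)]\big).$$

If $\rho\ge0$ then $b\le a<1/2$, so every $t$ in the definition of $I_\rho$ is allowed.

For general $\rho$, the inequality $2e^z-6.25z\ge6.25(1-\log3.125)>-1$ shows that

$$t\Lambda_\rho'(t)=\frac a{1-2a}-\frac{3b}{1+2e^{3b}}\ge\frac a{1-2a}-0.16.\tag{13}$$

For $a\ge0.303$ this exceeds $2a$, and $2a\ge t(\rho+\epsilon)$ when $\epsilon\le1$. The objective is therefore decreasing in that range, and the supremum may be restricted to $a\le0.303$. □

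*Proof of Theorem 2.2.* We use exponential tilting, following Bahadur and Rao [3] and Talagrand [14]. We also use the Berry–Esseen theorem [11]: the distribution function of a standardised sum of $k$ i.i.d. copies of $X$ is within $\mathrm E|X-\mathrm EX|^3/(\operatorname{Var}(X)^{3/2}\sqrt k)$ of the standard normal one. All constants below are positive and depend only on $\epsilon_0$.

Let $t$ solve $\Lambda_\rho'(t)=\rho+\epsilon$. We have just seen that $a\le0.303$. Since $t(\rho+\epsilon)=2a-t(1-\epsilon)$, (13) gives $t\le1/(1-\epsilon_0)$. By compactness, $c_1\le\Lambda_\rho''\le C$ on $[0,t]$. Hence $c\epsilon\le t\le C\epsilon$.

For $0\le r\le t$, let $\mathrm E_r$ denote expectation when each copy of $Z$ is tilted by $e^{rZ}$, and let $\varsigma_r^2$ be the tilted variance of $Z$. Each moment of $Z$ is uniformly bounded, $\mathrm Ee^{rZ}\ge e^{r\rho}\ge c$, and $\mathrm Ee^{3rZ/2}\le \mathrm Ee^{0.46U^2}\le C$. By Hölder's inequality, each tilted moment is uniformly bounded too. Changing measure gives

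$$\Pr\{D\ge\epsilon\}=\big(e^{-t(\rho+\epsilon)}\mathrm Ee^{tZ}\big)^k\;\mathrm E_t\big[e^{-tQ}\mathbf 1\{Q\ge0\}\big],\qquad Q=k(D-\epsilon).\tag{14}$$

The first factor is at most $e^{-kI_\rho(\epsilon)}$ by Proposition 2.3, and the second is at most 1.

*Upper bound.* The function $r\mapsto \mathrm E(Z-\mathrm E_tZ)^2e^{rZ}$ is log-convex and is uniformly bounded at $r=-1/4$. Interpolating between $-1/4$ and $t$ gives $\varsigma_r^2\le C\varsigma_t^{2/(1+4t)}$ on $[0,t]$ whenever $\varsigma_t\le1$. So there is $c_2$ such that $\varsigma_t<c_2$ forces $\varsigma_r^2\le c_1/2$ on $[0,t]$.

If $\varsigma_t<c_2$, integrating twice gives $\log\mathrm Ee^{tZ}\le\Lambda_\rho(t)-c_1t^2/4$. The first factor of (14) then gains $e^{-ck\epsilon^2}\le C/(1+\epsilon\sqrt k)$.

If $\varsigma_t\ge c_2$, Berry–Esseen shows that $Q$ falls in any interval of length $1/t$ with tilted probability at most $C/(\epsilon\sqrt k)$. Summing over the intervals $[j/t,(j+1)/t)$ with weights $e^{-j}$ bounds the second factor by $C/(\epsilon\sqrt k)$.

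*Lower bound.* Take Achlioptas' entries, and in (12) take $v=(1,0,\dots,0)$ and $u=(0,1,\dots,1)/\sqrt{d-1}$. As $d\to\infty$, $Z$ converges in law to $Z_\rho$. The event $\{Q>0\}$ is open, so it suffices to bound its probability for $Z=Z_\rho$.

For this law, the first factor of (14) equals $e^{-kI_\rho(\epsilon)}$. Under the tilt, $Q$ is centred with variance $k\Lambda_\rho''(t)$. Let $m=\min(1/t,\sqrt k)$. For $k\ge K^2$, Berry–Esseen shows that $\{0<Q\le K+m\}$ has tilted probability at least $(c(K+m)-C)/\sqrt k$, with $c,C$ independent of $K$. Choose $K=C/c$. Since $t(K+m)$ is bounded, this event contributes at least $c'/(1+\epsilon\sqrt k)$ to the second factor.

For $k<K^2$, use the event that $T=0$ and $G^2\ge2$ in all $k$ copies. It implies $D\ge1>\epsilon$, and its probability is bounded below by a constant. □

## 3. CONSEQUENCES AND LINKS WITH EARLIER RESULTS

Put $\phi_+(a)=-\frac12\log(1-2a)-a$ and $\phi_-(b)=\log\Psi(b)+b$. With $a,b$ as in the proof of Theorem 2.1, we have $\Lambda_\rho(t)-\rho t=\phi_+(a)+\phi_-(b)$. The Taylor series of $\phi_+$ and the bound $\phi_-''\le2$ give

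$$a^2\le\phi_+(a)\le\frac{a^2}{1-2a},\qquad\phi_-(b)\le b^2.\tag{15}$$

The bounds on $\phi_+$ are strict for $a>0$.

**Corollary 3.1** (Comparison of exponents). *For all $\rho\in[-1,1]$ and $\epsilon\in(0,1)$,*

$$I_\rho(\epsilon)>J_\rho(\epsilon)\qquad\text{and}\qquad I_\rho(\epsilon)\ge I_1(\epsilon)=\frac{\epsilon-\log(1+\epsilon)}2>\frac{\epsilon^2}8 .$$

*For $\rho<1$, $I_\rho(\epsilon)$ is strictly smaller than the exponent for Gaussian entries.*

*Proof.* By (15), $\phi_+(a)+\phi_-(b)<(a^2+b^2)/(1-2\max(a,b))$ for every $t>0$ at which Theorem 1.2 applies. The right side is the bound of that theorem, so $I_\rho>J_\rho$. For $t<1$, (15) and convexity give $\phi_+(a)+\phi_-(b)\le\phi_+(a)+\phi_+(b)\le\phi_+(t)$, so $I_\rho\ge I_1$. Finally, Gaussian entries replace $\Psi(b)$ by $(1+2b)^{-1/2}$, which is strictly smaller for $b>0$. □

**Corollary 3.2** (Relative distortion and sign projection). *Assume $\rho\ne0$. Put $r=|\rho|$ and $X=(Rx)^TRy/(k\sigma^2x^Ty)$.*

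1. *For $\eta>0$, $\Pr\{X\ge1+\eta\}\le e^{-kI_r(\eta r)}$. For $\eta\in(0,1]$, $\Pr\{X\le1-\eta\}\le e^{-kI_{-r}(\eta r)}$.*
2. *The probability of losing the sign satisfies*
$$\Pr\{X\le0\}\le e^{-kI_{-r}(r)}\le\exp\big(-k\cos^2(\theta)/3\big).$$
*For $r<1$ the exponent $I_{-r}(r)$ is optimal. The constant $1/3$ cannot be replaced by any number above $\log(3/2)$.*

*Proof.* Part 1 and the first bound of Part 2 restate Theorem 2.1. Optimality follows from Theorem 2.2. Since $\Lambda_{-r}\ge\log(2/3)$, we have $I_{-r}(r)\le\log(3/2)$, and letting $r\to1$ gives the last assertion.

It remains to prove $I_{-r}(r)\ge r^2/3$. On $[0,1]$, the function $(1-b)^2(1+2e^{3b})$ has derivative $2(1-b)[(1-3b)e^{3b}-1]\le0$, so it is at most 3. Hence $\phi_-'(b)=1-3/(1+2e^{3b})\le2b-b^2$, and $\phi_-(b)\le b^2-b^3/3$.

Take $t=r$, so that $a=r(1-r)/2\le1/8$ and $b=r(1+r)/2\le1$. With $z=1-r$,

$$\phi_+(a)+\phi_-(b)\le\tfrac43a^2+b^2-\tfrac13b^3=\frac{r^2}6\Big(4-z-z^2+\tfrac74z^3-\tfrac14z^4\Big)\le\tfrac23r^2 .$$

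Thus $I_{-r}(r)\ge r^2-\frac23r^2$. □

The sign bound of [9] has constant $1/8$, while the Gaussian bound of Durrant and Kabán [5] has $1/2$. Corollary 3.2 removes much of this gap and shows that some of it is unavoidable.

Proposition 2.3 does not extend to general quadratic forms with one factor per eigenvalue. Take $n$ random signs, $u=(1,\dots,1)/\sqrt n$ and $A=0.3\,uu^T-b(I-uu^T)$. As $b\to\infty$, $\mathrm Ee^{\xi^TA\xi}$ tends to $2^{1-n}e^{0.3n}$, whereas the product bound would tend to $(0.4)^{-1/2}(2/3)^{n-1}$. Since $e^{0.3}/2>2/3$, that bound fails for large $n$.

## 4. NUMERICAL COMPARISON

The table evaluates the three exponents. The first five columns concern the upper tail at $\epsilon=1/2$. The last concerns a sign change as $|\rho|\to1$.

| | $\rho=-1$ | $\rho=-\frac12$ | $\rho=0$ | $\rho=\frac12$ | $\rho=1$ | sign change |
|---|---|---|---|---|---|---|
| Kabán [9] | 0.031 | 0.031 | 0.031 | 0.031 | 0.031 | 0.125 |
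| Skórski [12] | 0.043 | 0.065 | 0.086 | 0.065 | 0.043 | 0.134 |
| Theorem 2.1 (optimal) | 0.070 | 0.111 | 0.108 | 0.074 | 0.047 | 0.405 |

The largest gains in the table are for deviations towards zero, which are the ones that reduce a classifier's margin. For sign changes of nearly parallel vectors, the guaranteed target dimension is about a third of that given by [12].

## 5. CONCLUSIONS

We determined the worst-case exponent of dot product distortion under subgaussian RP over the whole range of [9, Theorem 2.1]. For $\epsilon$ bounded away from 1, we also determined the worst-case probability up to a constant factor. Achlioptas' sparse matrices are extremal at every angle.

We have not proved (1) when both $a>0.303$ and $b>1/2$. That region is needed only for deviations towards and past zero that are larger than $\|x\|\|y\|$. It would also be useful to know the exact exponent when the entries are restricted to random signs.
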